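# Best-Arm Identification under Any Convex Privacy Definition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expected sample complexity of private fixed-confidence Best-Arm Identification (BAI), with its exact leading constant, in both the local and the global model. The results cover Bernoulli and arbitrary bounded rewards. They hold for every privacy definition that is closed under post-processing, mixtures and limits, including Rényi, concentrated, Gaussian, $f$-, approximate and pure Differential Privacy (DP). The constants in the error terms do not depend on the definition, its budget or the risk. In the global model, a definition affects the answer only through one convex function, its group-privacy curve. The lower bound rests on a new group-privacy inequality that counts only the rewards a strategy actually reads. One meta-algorithm attains the lower bounds in both models.

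**Keywords:** differential privacy, best-arm identification, fixed confidence, group privacy, Rényi differential privacy

## 1. Introduction

In fixed-confidence BAI, a learner samples from $K$ unknown reward distributions $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$. After $\tau$ pulls it names the arm with the largest mean, and it may be wrong with probability at most $\delta$. Write $L=\log(1/\delta)$. Without privacy, the optimal $\mathbb E[\tau]$ is asymptotic to $T^\star_{\rm KL}(\boldsymbol\nu)L$ (Garivier and Kaufmann, 2016). When the rewards are personal data, the learner must also meet a privacy constraint.

**Example (dose finding).** A trial publishes its sequence of doses under $\rho$-zero-concentrated DP (zCDP). If $\rho$ is fixed and $\delta\to0$, privacy turns out to be free. If $\rho$ is of order $1/L$ or smaller, it need not be. A useful sample size formula must therefore be accurate for all pairs $(\rho,\delta)$ at once.

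Azize et al. (2026) studied BAI under pure $\epsilon$-DP. In the local model, a factor of 2 separates their best bounds as $\epsilon\to0$, and they ask how to close it. In the global model, their bounds match up to constants in limiting privacy regimes. They also ask for extensions to approximate and Rényi DP.

The sharpest published global result we know is due to Jourdan and Azize (2025). For Bernoulli arms and fixed pure $\epsilon$-DP, their bounds are within a factor smaller than 8. Exact constants under pure DP are known for related problems: regret (Azize et al., 2025), e-values for simple hypotheses (Jacobsen et al., 2026) and fixed-budget BAI (Chen et al., 2026). For relaxations of pure DP, Azize and Basu (2024) and Luu (2026) give minimax bounds for bandits.

### 1.1 Contributions

We answer two questions for an arbitrary privacy definition $\mathcal R$.

*A. What is the sample complexity of BAI under local $\mathcal R$-privacy?*

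*B. What is it under global $\mathcal R$-privacy?*

Below, $\eta>0$ is arbitrary and $C$ depends only on $\eta$ and the bandit instance. **It depends on neither $\mathcal R$ nor $\delta$.**

**Lower bounds.** We define a local characteristic time $T_\ell$ in (3) and a global characteristic sample size $N_g$ in (5). Theorems 7 and 12 show that every private $\delta$-correct strategy satisfies, respectively,
$$\mathbb E_{\boldsymbol\nu}[\tau]\ge T_\ell\,(L-\log 2.4),\qquad \mathbb E_{\boldsymbol\nu}[\tau]\ge(1-\eta)N_g-Cs_g .$$
Here $s_g$ is the scale of the privacy cost at constant confidence. It is of order $1+1/\epsilon$ for pure DP and $1+1/\sqrt\rho$ for zCDP.

**Algorithm design.** Our meta-algorithm, Estimate-and-Certify (EC), learns the instance roughly and spends almost all its samples on one private test.

**Upper bounds.** Theorems 9 and 15 show that its local and global versions satisfy
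$$\mathbb E_{\boldsymbol\nu}[\tau]\le T_\ell\,\big((1+\eta)L+C\big),\qquad \mathbb E_{\boldsymbol\nu}[\tau]\le(1+\eta)N_g+Cs_g .$$
Table 1 derives from this the exact constants for Rényi, concentrated, Gaussian and approximate DP. Pure DP is the case of a linear group-privacy curve, where the factor of Jourdan and Azize (2025) becomes 1.

### 1.2 Outline

Section 2 gives the setting and the meta-algorithm. Sections 3 and 4 treat the local and global models. The longer proofs are in the appendices.

## 2. Privacy Definitions and Best-Arm Identification

### 2.1 Background: Privacy Definitions

We use the two axioms of Kifer and Lin (2012), together with closedness.

**Definition 1.** A *privacy definition* is a symmetric class $\mathcal R$ of pairs $(P,P')$ of distributions on a common finite set, containing some pair with $P\ne P'$, such that:

1. $(PW,P'W)\in\mathcal R$ whenever $(P,P')\in\mathcal R$ and $W$ is a Markov kernel between finite sets;
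2. on each finite set, the pairs in $\mathcal R$ form a closed convex set.

A pair on a general space belongs to $\mathcal R$ if its image under every finite-valued measurable map does.

It follows that $\mathcal R$ contains every pair $(P,P)$ and is closed under mixtures. The examples below satisfy the definition by standard properties of the hockey-stick and Rényi divergences (for the latter, see van Erven and Harremoës, 2014):

- pure DP and $(\epsilon,\gamma)$-DP;
- $f$-DP, including Gaussian DP (GDP) (Dong et al., 2022);
- $(\alpha,\epsilon)$-Rényi DP, meaning $D_\alpha\le\epsilon$ in both directions (Mironov, 2017);
- $\rho$-zCDP, meaning $D_\alpha\le\rho\alpha$ in both directions for all $\alpha>1$ (Bun and Steinke, 2016).

**The local scale.** With $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, put
$$h=\sup_{(P,P')\in\mathcal R}\mathrm H^2(P,P')\in(0,2],\qquad s_\ell=\lceil2/h\rceil .$$
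Since $\mathrm H^2$ is a supremum over finite partitions, pairs on finite sets suffice here.

**The group-privacy curve.** Let $\mathcal B=\{(p,q):(\mathrm{Ber}(p),\mathrm{Ber}(q))\in\mathcal R\}$ and $g(p)=\min\{q:(p,q)\in\mathcal B\}$. For integers $j\ge0$, put
$$p_0=\tfrac12,\qquad p_{j+1}=g(p_j),\qquad p_{-j}=1-p_j,\qquad \psi(j)=\log\frac1{2p_j}\in[0,\infty].$$
Extend $\psi$ to $[0,\infty)$ by linear interpolation, and let $s_g=\lceil1/(p_0-p_1)\rceil$. Thus $\psi(j)$ measures how far $j$ changed records can push down a probability of one half.

Iterating the one-step constraint is how Dong et al. (2022) express group privacy. It also underlies the optimal binary mechanisms of Desfontaines et al. (2022), Awan and Vadhan (2023), and Harrison and Manurangsi (2026).

**Lemma 2.**

(a) $g$ is convex and nondecreasing, $g(p)\le p$, and $p_1<p_0$.

(b) $\psi(x+y)\ge\psi(x)+2y/s_g$ and $\psi(cx)\ge c\psi(x)$ for $x,y\ge0$ and $c\ge1$.

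(c) $\mathcal B$ contains $(p_j,p_{j+1})$ for all $j\in\mathbb Z$. It also contains every $(p,q)\in[\frac14,\frac34]^2$ with $|p-q|\le1/(2s_g)$.

*Proof.* The set $\mathcal B$ is closed, convex, contains the diagonal, and is invariant under swapping or complementing the two coordinates. So $g$ is convex with $0\le g(p)\le p$. Hence both $g$ and $g(p)/p$ are nondecreasing. Some $(p,q)\in\mathcal B$ has $q<p$, and mixing it with $(0,0)$ or $(1,1)$ gives $g(1/2)<1/2$.

The increments $\log(p_j/g(p_j))$ of $\psi$ are therefore nondecreasing. The first is at least $2(p_0-p_1)\ge2/s_g$, which gives (b).

The first part of (c) follows from the symmetries. For the second, take $p\ge q$ and average $(\frac12,\frac12-2(p-q))$ with $(2p-\frac12,2p-\frac12)$. ∎

### 2.2 Background: BAI in the Fixed-Confidence Setting

Fix a closed set $\mathcal X\subseteq[0,1]$ containing 0 and 1, and let $\mathcal F$ be the set of all distributions on $\mathcal X$. The main cases are $\mathcal X=\{0,1\}$ and $\mathcal X=[0,1]$. Write $\mu(\kappa)$ for the mean of $\kappa$.

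Throughout, $K\ge2$, $\delta\in(0,1/2)$, and $\boldsymbol\nu\in\mathcal F^K$ has a unique best arm $a^\star$ and smallest gap $\Delta$. Let $\mathrm{Alt}(a)$ be the set of instances in which $a$ is not the unique best arm, and $\mathrm{Alt}=\mathrm{Alt}(a^\star)$.

A strategy is *$\delta$-correct* if, on every instance with a unique best arm, it stops with a wrong recommendation $\hat a$ with probability at most $\delta$. Then
$$\mathbb P_{\boldsymbol\lambda}(\tau<\infty,\ \hat a=a^\star)\le\delta\qquad\text{for all }\boldsymbol\lambda\in\mathrm{Alt}.\tag{1}$$
To include ties, mix a best arm other than $a^\star$ with a little mass at 1 and every other arm with a little mass at 0. Then use that $\mathbb P_{\boldsymbol\lambda}(\tau\le n,\hat a=a^\star)$ is continuous in total variation.

For a divergence $\mathbf d$, and with $\Sigma_K$ the simplex, the usual characteristic time is
$$T^\star_{\mathbf d}(\boldsymbol\nu)^{-1}=\sup_{w\in\Sigma_K}\inf_{\boldsymbol\lambda\in\mathrm{Alt}}\sum_aw_a\,\mathbf d(\nu_a,\lambda_a).\tag{2}$$

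### 2.3 Problem Statement: Private BAI

**Definition 3 (local privacy).** A channel $Q$ from $\mathcal X$ to a standard Borel space is *private* if $(Q(x),Q(x'))\in\mathcal R$ for all $x,x'$. At each step, a *locally $\mathcal R$-private* strategy picks an arm and a private channel, measurably in the past. It sees the reward only through that channel.

This is the sequentially interactive model of Duchi et al. (2013). It contains the fixed-channel model of Azize et al. (2026).

For the global model, run the strategy on a table $d\in\mathcal X^{n\times K}$, so that pulling $a$ at time $t$ reads $d_{t,a}$. The *transcript* consists of the arms pulled up to time $\tau\wedge n$, together with $\hat a$ if $\tau\le n$. Let $\pi_d$ be its law. The probability $\pi_d(\omega)$ depends only on the entries of $d$ that the transcript $\omega$ reads.

**Definition 4 (global privacy).** A strategy is *globally $\mathcal R$-private* if $(\pi_d,\pi_{d'})\in\mathcal R$ for every $n$ and all tables $d,d'$ that differ in one row.

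### 2.4 The EC Meta-algorithm

Guessing the instance and then verifying the guess goes back to Kiefer and Sacks (1963), and to Karnin (2016) in bandits. We need a version whose overhead is uniform in $\mathcal R$.

Split $[0,1]$ into $r$ intervals of length $1/r$, called *cells*. Let $\kappa^{[r]}$ be the vector of cell masses of $\kappa$. Write $\mathrm{TV}_r$ and $\mathrm{KL}_r$ for divergences between such vectors.

Each trust model will supply a scale $s\in\{s_\ell,s_g\}$ and a private *cell estimator*. From $s$ fresh pulls of an arm, this returns an unbiased estimate of the mass of a given cell. The estimate has variance at most 1 and finitely many possible values. Put $M_r=sr^9$.

**Definition 5.** A *round-$r$ certificate* for an arm $a$ and a set $U\subseteq\mathcal F^K$ is a private test on a fixed allocation of at most $M_r$ fresh pulls. It must accept with probability

- at most $\delta2^{-r}$ on every instance in $\mathrm{Alt}(a)$;
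- at least $1-r^{-2}$ on every instance in $U$.

In the local model, private means that the test sees rewards only through private channels. In the global model, it means that changing one reward gives a pair of acceptance probabilities in $\mathcal B$.

> **Algorithm 1 (EC).** For $r=1,2,\dots$:
>
> 1. For each arm $a$ and each of the $r$ cells, average $r^6$ fresh cell estimates. Call the result $\hat q_a\in\mathbb R^r$.
> 2. Set $U_r=\{\boldsymbol\kappa\in\mathcal F^K:\frac12\|\kappa_a^{[r]}-\hat q_a\|_1\le1/r\text{ for all }a\}$.
> 3. If some pair $(a,U_r)$ has a round-$r$ certificate, run one such certificate. If it accepts, stop and recommend $a$.

Each $U_r$ has finitely many possible values, so the choices in step 3 can be fixed in advance. Let $\mathcal N_r=\{\boldsymbol\kappa:\mathrm{TV}_r(\kappa_a,\nu_a)\le2/r\text{ for all }a\}$.

**Lemma 6.** EC is $\delta$-correct. Suppose that $(a^\star,\mathcal N_r)$ has a round-$r$ certificate whenever $r\ge r_0$ and $M_r\ge N$. Then, for every $\eta>0$,
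$$\mathbb E_{\boldsymbol\nu}[\tau]\le(1+\eta)N+Cs,$$
where $C$ depends only on $(K,r_0,\eta)$.

*Proof.* Round $r$ returns a wrong arm with probability at most $\delta2^{-r}$, which gives correctness.

We have $\mathbb E\|\hat q_a-\nu_a^{[r]}\|_1^2\le r^{-4}$, so $\mathbb P(\boldsymbol\nu\notin U_r)\le K/(4r^2)$. Given the past, round $r$ therefore runs a test that rejects with probability at most $K/r^2$.

Let $r_*=\max\{r_0,K,\lceil(N/s)^{1/9}\rceil\}$. If $r\ge r_*$ and $\boldsymbol\nu\in U_r$, then $U_r\subseteq\mathcal N_r$, so a certificate exists. Such a round thus fails to stop with conditional probability at most $K/r^2\le1/2$.

Up to round $r_*$, estimation costs at most $Ksr_*^8$. Rejecting tests cost at most $Ksr_*^8$ in expectation, and the accepting test costs at most $sr_*^9$. For $j\ge1$, round $r_*+j$ is reached with probability at most $Kr_*^{-2}2^{1-j}$ and costs at most $(K+1)sr_*^9(1+j)^9$.

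Altogether $\mathbb E[\tau]\le sr_*^9(1+C_K/r_*)$ for some $C_K$. The claim follows because either $r_*\le\max\{r_0,K\}$ or $s(r_*-1)^9\le N$. ∎

Lemma 6 needs only the *existence* of certificates. The ones we construct may therefore depend on $\boldsymbol\nu$, although EC does not know $\boldsymbol\nu$.

## 3. Locally Private Best-Arm Identification

### 3.1 Lower Bound on the Expected Sample Complexity

As in Chernoff (1959), the channels are part of the experimental design. Define
$$T_\ell^{-1}=\sup_{w\in\Sigma_K}\ \sup_{Q_1,\dots,Q_K\text{ private}}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}}\ \sum_aw_a\mathrm{KL}(\nu_aQ_a,\lambda_aQ_a).\tag{3}$$

**Theorem 7.** Every $\delta$-correct, locally $\mathcal R$-private strategy satisfies $\mathbb E_{\boldsymbol\nu}[\tau]\ge T_\ell\log(1/(2.4\delta))$.

*Proof.* Assume $\mathbb E_{\boldsymbol\nu}[\tau]<\infty$, and let $Q^t$ be the channel used at time $t$. Use the chain rule, data processing, (1), and the bound $\mathrm{KL}(\mathrm{Ber}(1-\delta),\mathrm{Ber}(\delta))\ge\log(1/(2.4\delta))$ of Kaufmann et al. (2016). For each $\boldsymbol\lambda\in\mathrm{Alt}$, they give
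$$\log\frac1{2.4\delta}\le\mathbb E_{\boldsymbol\nu}\sum_{t\le\tau}\mathrm{KL}(\nu_{a_t}Q^t,\lambda_{a_t}Q^t).$$

Let $w_a$ be the expected number of pulls of $a$ divided by $\mathbb E_{\boldsymbol\nu}[\tau]$. Let $Q_a$ draw a history from the normalised occupation measure, under $\boldsymbol\nu$, of the pulls of $a$. It outputs this history together with a message from the channel chosen there. As a mixture of private channels, $Q_a$ is private.

The right side equals $\mathbb E_{\boldsymbol\nu}[\tau]\sum_aw_a\mathrm{KL}(\nu_aQ_a,\lambda_aQ_a)$. Take the infimum over $\boldsymbol\lambda$. ∎

**Lemma 8.** $\Delta^2h/(8K)\le T_\ell^{-1}\le9h$. In particular, $s_\ell\le36T_\ell$.

*Proof.* For $(P,P')\in\mathcal R$, the channel $Q(x)=xP+(1-x)P'$ is private, and
$$\mathrm{KL}(\kappa Q,\kappa'Q)\ge\mathrm H^2(\kappa Q,\kappa'Q)\ge\tfrac14(\mu(\kappa)-\mu(\kappa'))^2\,\mathrm H^2(P,P').$$
In any alternative, the squared shifts of the means sum to at least $\Delta^2/2$. Uniform weights now give the first inequality.

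For $b\ne a^\star$, define $\boldsymbol\lambda^b$ by $\lambda^b_{a^\star}=\frac14\nu_{a^\star}+\frac34\nu_b$ and $\lambda^b_b=\frac34\nu_{a^\star}+\frac14\nu_b$, leaving the other arms unchanged. In this instance $b$ leads $a^\star$ by at least $\Delta/2$. Since $\nu_a\le4\lambda^b_a$, every private $Q$ satisfies
$$\mathrm{KL}(\nu_aQ,\lambda_a^bQ)\le\chi^2(\nu_aQ,\lambda_a^bQ)\le9\,\mathrm H^2(\nu_aQ,\lambda_a^bQ)\le9h.\tag{4}$$
This gives the second inequality. ∎

### 3.2 The L-EC Algorithm

Choose $(P,P')\in\mathcal R$ on a finite set with $\mathrm H^2(P,P')\ge h/2$. To estimate the mass of a cell, a user sends $Z\sim P$ if her reward lies in the cell, and $Z\sim P'$ otherwise. Put
$$f=\frac{P-P'}{P+P'},\qquad D=\sum\frac{(P-P')^2}{P+P'}\ge\frac h2 .$$
Then $(f(Z)-\mathbb E_{P'}f)/D$ is unbiased, with variance at most $1/D\le s_\ell$. The average over $s_\ell$ users is a cell estimator. L-EC is Algorithm 1 with this estimator.

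**Theorem 9.** L-EC is $\delta$-correct and locally $\mathcal R$-private. For every $\eta>0$ there is $C=C(K,\Delta,\eta)$ such that, for all $\mathcal R$ and $\delta$,
$$\mathbb E_{\boldsymbol\nu}[\tau]\le T_\ell\big((1+\eta)L+C\big).$$

*Proof sketch.* Take a nearly optimal design in (3) and make its channels constant on cells. Test against each challenger with a likelihood ratio to the closest alternative. Every loss per sample is $o(h)$, which Lemma 8 makes negligible uniformly in $\mathcal R$. Appendix A gives the full proof.

*Discussion.* Consider Bernoulli arms under pure DP. Every private channel is then a post-processing of Randomised Response (Kairouz et al., 2016). So L-EC can be run in the fixed-channel model, and $T_\ell$ is the Bernoulli KL characteristic time of the randomised instance.

As $\epsilon\to0$, the divergence between randomised arms with means $m,m'$ is $(1+o(1))\epsilon^2(m-m')^2/2$, uniformly in the means. Hence $\epsilon^2T_\ell\to2T^\star_{\mathrm{TV}^2}$. The factor 2 left open by Azize et al. (2026) therefore belongs in the lower bound.

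## 4. Globally Private Best-Arm Identification

### 4.1 Lower Bound on the Expected Sample Complexity

A *path* is a pair $(\boldsymbol\varphi,\boldsymbol\lambda)\in\mathcal F^K\times\mathrm{Alt}$. Its *cost* $(u,v)$ is given by
$$u_a=\mathrm{TV}(\nu_a,\varphi_a),\qquad v_a=\mathrm{KL}(\varphi_a,\lambda_a).$$
Such intermediate distributions were used for pure DP by Canonne et al. (2019) and Azize et al. (2025). Let $\mathcal C$ be the set of finite costs. For an allocation $z\in\mathbb R_+^K$, put
$$J(z;u,v)=\psi(\langle z,u\rangle)+\langle z,v\rangle .$$
Call $z$ *feasible* if $J(z;u,v)\ge L$ for all $(u,v)\in\mathcal C$, and define
$$N_g=\inf\{\|z\|_1:\ z\text{ feasible}\}.\tag{5}$$

For pure DP, $\psi(x)=\epsilon x$. Then $N_g=T^\star_{d_\epsilon}L$, where $d_\epsilon(\nu,\lambda)=\inf_\varphi\{\epsilon\mathrm{TV}(\nu,\varphi)+\mathrm{KL}(\varphi,\lambda)\}$ is the divergence used by Jourdan and Azize (2025). For nonlinear $\psi$, the TV costs of all arms are pooled before privacy is charged.

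To reach (5), we may pay only for the changed rewards that the strategy reads. Which rewards it reads depends on the transcript. Under pure DP one can argue transcript by transcript, but in general this fails.

For example, pull arm 1 only once, at a uniform time in $\{1,\dots,n\}$, and let that reward decide the recommendation. This strategy is $(0,1/n)$-DP. Yet flipping the first column flips the answer, although each run reads only one changed entry.

Azize and Basu (2024) prove their zCDP lower bounds under a stronger, interactive definition. The next lemma needs only Definition 4. Here $g^{\circ k}$ is the $k$-fold iterate of $g$.

**Lemma 10 (group privacy for the entries that are read).** Consider a globally $\mathcal R$-private strategy and two tables $d,d'$ with $n$ rows. Let $A$ be a set of transcripts, each reading at most $k$ entries where $d$ and $d'$ differ. For every integer $1\le m\le n$,
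$$\pi_{d'}(A)\ge g^{\circ(k+m)}\Big(\frac m{4n}\,\pi_d(A)\Big).$$

*Proof.* We may assume $k\le n$. For $t\in\mathbb Z$, let $\pi_t$ be the transcript law when rows up to $t$ come from $d'$ and later rows come from $d$. Privacy and $g(p)\le p$ give $\pi_t(A')\ge g(\pi_{t-1}(A'))$ for every $t$ and every set $A'$.

For $\omega\in A$, consider the integers that either lie outside $\{1,\dots,n\}$ or are times at which $\omega$ reads a differing entry. List them in increasing order as $(\sigma_j(\omega))_{j\in\mathbb Z}$, with $\sigma_0=0$. The sequence $t\mapsto\pi_t(\omega)$ changes only at these times, so $\pi_{\sigma_{j+1}-1}(\omega)=\pi_{\sigma_j}(\omega)$.

Define
$$P_j=\sum_{\omega\in A}\pi_{\sigma_j(\omega)}(\omega),\qquad S_i=\frac1{4n}\sum_{j=i}^{i+m-1}P_j .$$
Then $P_j=\pi_d(A)$ for $j\le0$, and $P_j=\pi_{d'}(A)$ for $j\ge k$.

Fix $i$ with $1-m\le i\le k-1$, and let
$$A_t=\{\omega\in A:\ t\in\{\sigma_{i+1}(\omega),\dots,\sigma_{i+m}(\omega)\}\}.$$
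This set is empty unless $1-n\le t\le3n$. Summing over these $4n$ values of $t$ and using Jensen's inequality,
$$S_{i+1}=\frac1{4n}\sum_t\pi_t(A_t)\ge g\Big(\frac1{4n}\sum_t\pi_{t-1}(A_t)\Big)=g(S_i).$$
Iterate from $S_{1-m}=\frac m{4n}\pi_d(A)$ to $S_k\le\pi_{d'}(A)$, and use $g(p)\le p$ once more. ∎

Averaging over a window of $m$ hybrids is what makes our bounds uniform. With $m$ a small multiple of $n$, the factor $m/(4n)$ is a constant, and a constant factor costs only $O(s_g)$ further iterations of $g$.

**Lemma 11 (change of measure).** Fix $(u,v)\in\mathcal C$, $w\in(0,\infty)^K$ and $\theta,\eta\in(0,1)$. Let $E_{n,w}$ be the event that $\tau\le n$, $\hat a=a^\star$, and each arm $a$ is pulled at most $nw_a$ times. There is $C_0$, independent of $\mathcal R$ and $\delta$, with the following property. For every $\delta$-correct, globally $\mathcal R$-private strategy and every $n\ge C_0s_g$,
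$$\mathbb P_{\boldsymbol\nu}(E_{n,w})\ge\theta\quad\Longrightarrow\quad J\big((1+\eta)nw;u,v\big)\ge L .$$

**Theorem 12.** For every $\eta>0$ there is $C=C(\boldsymbol\nu,\eta)$ such that, for all $\mathcal R$ and $\delta$, every $\delta$-correct, globally $\mathcal R$-private strategy satisfies
$$\mathbb E_{\boldsymbol\nu}[\tau]\ge(1-\eta)N_g-Cs_g .$$

*Proof sketch.* Since $J$ is not linear in $z$, expected pull counts are not enough. We apply Lemma 11 to a finite grid of allocations and a finite family of paths, and conclude that stopping early is unlikely. Both results are proved in Appendix B.

**Corollary 13 (two privacy regimes).** Let $k_\delta=\sup\{x:\psi(x)<L\}$. Then
$$N_g\ge\max\{T^\star_{\rm KL}L,\ T^\star_{\rm TV}k_\delta\}.$$
The ratio of the two sides tends to 1 along any sequence of $(\mathcal R,\delta)$ with $k_\delta/L\to0$ or $k_\delta/L\to\infty$.

The proof is in Appendix D.

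### 4.2 Private Cell Estimator

Pull an arm $s_g$ times and let $\hat p$ be the fraction of rewards in the cell. Release one bit $Z\sim\mathrm{Ber}(\frac14+\frac{\hat p}2)$. Then $2Z-\frac12$ is unbiased, with variance at most 1. G-EC is Algorithm 1 with this estimator.

**Lemma 14.** G-EC is globally $\mathcal R$-private.

*Proof.* The algorithm depends on the data only through bits computed from disjoint blocks of rows. Each block is determined by the earlier bits.

Let two tables differ in row $t$, and condition on the bits released before the block containing $t$. Their law is the same for both tables. If that block is not completed, the conditional transcript laws are equal. Otherwise the two laws of its bit form a pair in $\mathcal R$, by Lemma 2(c) or Definition 5. The transcript is obtained from this bit by a kernel that does not involve row $t$. Post-processing and convexity conclude. ∎

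### 4.3 The G-EC Algorithm

**Theorem 15.** G-EC is $\delta$-correct and globally $\mathcal R$-private. For every $\eta>0$ there is $C=C(\boldsymbol\nu,\eta)$ such that, for all $\mathcal R$ and $\delta$,
$$\mathbb E_{\boldsymbol\nu}[\tau]\le(1+\eta)N_g+Cs_g .$$

*Proof sketch.* Let $H$ count the rewards, over all arms together, that must change for the cell frequencies to match those of $\boldsymbol\nu$, minus a small margin. The certificate accepts with probability $p_H$. Under $\boldsymbol\lambda$, data resembling $\boldsymbol\varphi$ occur with probability about $e^{-\langle z,v\rangle}$. They are then accepted with probability about $e^{-\psi(\langle z,u\rangle)}$. Appendix C gives the full proof.

**Corollary 16 (exact constants).** Let $\delta\to0$, with $\mathcal R$ allowed to depend on $\delta$. Suppose that $s_g=o(L)$ and that $\psi(xL)/L\to\Psi(x)$ for all but finitely many $x$, where $\Psi$ is nondecreasing and $\Psi(0)=0$. Then the optimal value of $\mathbb E_{\boldsymbol\nu}[\tau]/L$ converges to
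$$T_\Psi=\inf\big\{\|z\|_1:\ z\in\mathbb R_+^K,\ \Psi(\langle z,u\rangle)+\langle z,v\rangle\ge1\ \text{for all }(u,v)\in\mathcal C\big\},$$
and G-EC attains this limit. The hypotheses hold in every row of Table 1.

| Privacy definition | Regime, with $0<c<\infty$ | $\Psi(x)$ for $x>0$ |
|---|---|---|
| $(\alpha,\epsilon)$-Rényi DP | $\epsilon$ fixed, $\alpha/L\to c$ | $c\epsilon(e^{x/c}-1)$ |
| $\rho$-zCDP or $\sqrt{2\rho}$-GDP | $\rho L\to c$ | $cx^2$ |
| $(\epsilon,\gamma)$-DP | $\epsilon$ fixed, $\log(1/\gamma)/L\to c$ | $\epsilon x$ if $\epsilon x\le c$, otherwise $\infty$ |
| any $\mathcal R$ | $\mathcal R$ fixed | $\epsilon_\infty x$ |

*Table 1: Limiting curves. Here $\epsilon>0$, and $\epsilon_\infty\in(0,\infty]$ is the least $\epsilon$ for which $\mathcal R$ implies pure $\epsilon$-DP.*

The proof is in Appendix D.

*Discussion.* By the last row, a fixed definition costs, to first order, exactly as much as the pure DP guarantee it implies. If it implies none, the constant is the non-private $T^\star_{\rm KL}$.

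For pure DP, zCDP and GDP, Appendix D shows that $s_g/N_g\to0$ as $\delta\to0$, uniformly over the budget. So $N_g$ is asymptotically exact however the budget varies with $\delta$.

For Bernoulli arms, Azize et al. (2026) show that $T^\star_{\rm TV}=\sum_a\Delta_a^{-1}$, where $\Delta_a$ is the gap of arm $a$ and $\Delta_{a^\star}=\Delta$. In the opening example, the optimal sample size when $\delta\to0$ and $\rho L\to0$ is therefore
$$(1+o(1))\sqrt{L/\rho}\,\sum_a\Delta_a^{-1}.$$

**Remark 17.** A cost of order $s_g$ is unavoidable. The function $p-g(p)$ is concave and nonnegative, so it is at most $2(p_0-p_1)\le4/s_g$. Changing all $n$ rows and using (1) gives $\mathbb P_{\boldsymbol\nu}(\tau\le n)\le2\delta+4n/s_g$. Hence $\mathbb E_{\boldsymbol\nu}[\tau]\ge s_g/64$ when $\delta\le1/4$. For all such $\delta$ and all $\mathcal R$, the optimal sample complexity is thus of order $N_g+s_g$, with constants depending only on the instance.

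## 5. Conclusion and Perspectives

The quantities $T_\ell L$ and $N_g$ give the sample complexity of locally and globally private BAI to first order, with error bounds uniform over privacy definitions.

The results are information-theoretic. We do not bound the cost of finding certificates, and we report no experiments. The global constant $C$ comes from compactness and is not explicit. When $N_g=O(s_g)$, we determine only the order of the sample complexity. In general L-EC chooses its channels adaptively. Efficient algorithms and the shuffle model are natural next questions.

## Appendix A. Local Certificates: Proof of Theorem 9

Each user sends one message through a private channel, so L-EC is private. By Lemmas 6 and 8, and after renaming $\eta$, it suffices to construct a certificate for $(a^\star,\mathcal N_r)$ when $r$ is large and $M:=M_r\ge(1+\eta)T_\ell L$. In this appendix, "large" depends only on $(K,\Delta,\eta)$. Note that $Mh\ge r^9$.

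**Step 1: the channels.** Choose $(w,Q_1,\dots,Q_K)$ with value at least $T_\ell^{-1}-h/r$ in (3).

Define a kernel $G_a$ on $\mathcal X$. On an input in cell $I$, it draws from $\nu_a(\cdot\mid I)$ with probability $1-1/r$, and from $\nu_a$ otherwise. If $\nu_a(I)=0$, replace $\nu_a(\cdot\mid I)$ by a fixed point of $I\cap\mathcal X$. Then $\kappa G_a$ depends only on $\kappa^{[r]}$, and
$$\nu_aG_a=\nu_a,\qquad\kappa G_a\ge\nu_a/r,\qquad|\mu(\kappa G_a)-\mu(\kappa)|\le2/r .$$

Pull arm $a$ exactly $n_a=\lceil(M-K)w_a\rceil$ times through the private channel $R_a=G_aQ_a$. This uses at most $M$ pulls. Put $P_a=\nu_aR_a=\nu_aQ_a$. We identify message laws with their densities under a common dominating measure.

**Step 2: the information retained.** Fix $b\ne a^\star$. Let $\mathcal K_b$ be the set of tuples $(\kappa_aR_a)_a$ with $\mu(\kappa_bG_b)\ge\mu(\kappa_{a^\star}G_{a^\star})-4/r$. This is a polytope. It contains the message laws of every instance with $\mu(\lambda_b)\ge\mu(\lambda_{a^\star})$.

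For $\boldsymbol\kappa$ as in this definition and $\theta=8/(r\Delta)\le1$, the instance $((1-\theta)\kappa_aG_a+\theta\lambda^b_a)_a$ lies in $\mathrm{Alt}$. Convexity of KL and (4) give
$$\sum_aw_a\mathrm{KL}(P_a,\kappa_aR_a)\ge T_\ell^{-1}-h/r-9\theta h .$$
Let $(P'_a)_a$ minimise $\sum_an_a\mathrm{KL}(P_a,P'_a)$ over $\mathcal K_b$. Since $T_\ell^{-1}\le9h$, for large $r$ we have
$$\sum_an_a\mathrm{KL}(P_a,P_a')\ge M/T_\ell-Mh/\sqrt r.\tag{6}$$

**Step 3: the test.** Put $e_a=P_a/P'_a\in[0,r]$, with $0/0=0$. We use the reverse information projection argument (see Grünwald et al., 2024). Differentiating at the minimiser towards any $(P''_a)_a\in\mathcal K_b$, which is justified by monotone convergence, gives
$$\sum_an_a\big(\mathbb E_{P''_a}[e_a]-1\big)\le0 .$$

As in Jacobsen et al. (2026), mix with 1 to obtain a bounded logarithm:
$$f_a=\log\big((1-1/r)e_a+1/r\big),\qquad|f_a|\le\log r .$$
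Let $S_b$ be the sum of $f_a(Z)$ over all arms $a$ and all their messages $Z$. Since $1+x\le e^x$, we have $\mathbb E_{\boldsymbol\lambda}[e^{S_b}]\le1$ whenever $\mu(\lambda_b)\ge\mu(\lambda_{a^\star})$.

Accept if $S_b\ge L+r\log2$ for every $b\ne a^\star$. By Markov's inequality, the acceptance probability on $\mathrm{Alt}$ is at most $\delta2^{-r}$.

**Step 4: acceptance on $\mathcal N_r$.** Concavity gives $f_a\ge(1-1/r)\log e_a$. So (6) yields $\mathbb E_{\boldsymbol\nu}[S_b]\ge M/T_\ell-2Mh/\sqrt r$ for large $r$.

Where $P_a>0$, we have $|f_a|\le|\log e_a|\le2\sqrt r\,|e_a^{-1/2}-1|$. Hence $\mathbb E_{P_a}[f_a^2]\le4rh$. For any $P''=\kappa R_a$, the inequality $P''\le2P_a+2(\sqrt{P''}-\sqrt{P_a})^2$ gives
$$\mathbb E_{P''}[f_a^2]\le8rh+2h\log^2r\le10rh .$$

By Cauchy–Schwarz, the means of $f_a$ under two such laws differ by at most $\sqrt h\cdot2\sqrt{10rh}\le7h\sqrt r$. Thus $x\mapsto\mathbb E_{R_a(x)}[f_a]$ is constant on cells and has oscillation at most $7h\sqrt r$. For every $\boldsymbol\kappa\in\mathcal N_r$ it follows that
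$$\mathbb E_{\boldsymbol\kappa}[S_b]\ge M/T_\ell-16Mh/\sqrt r,\qquad\mathrm{Var}_{\boldsymbol\kappa}(S_b)\le10rhM .$$

Apply Chebyshev's inequality and use $r\log2\le Mh/\sqrt r$. With probability at least $1-10Kr^{-7}$, all $b\ne a^\star$ satisfy
$$S_b-r\log2\ \ge\ \frac M{T_\ell}-\frac{18Mh}{\sqrt r}\ \ge\ \frac M{T_\ell}\Big(1-\frac{144K}{\Delta^2\sqrt r}\Big),$$
where the last step uses Lemma 8. For large $r$ the right side is at least $L$, and $10Kr^{-7}\le r^{-2}$. ∎

## Appendix B. The Global Lower Bound

### B.1 Finitely Many Paths Suffice

First,
$$L\le N_g\le4Ks_gL/\Delta^2.\tag{7}$$
For the left inequality, take $\boldsymbol\varphi=\boldsymbol\nu$ and $\lambda_{a^\star}=\lambda_b=(\nu_{a^\star}+\nu_b)/2$, leaving the other arms unchanged. This gives $u=0$ and $v_a\le\log2$. For the right one, Pinsker's inequality gives $\Delta\le\|u\|_1+\sqrt{\|v\|_1}$ on $\mathcal C$. So $z_a=4s_gL/\Delta^2$ is feasible by Lemma 2(b).

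The *$r$-cost* of a path is its cost computed with $\mathrm{TV}_r$ and $\mathrm{KL}_r$. For $r=\infty$ it is the ordinary cost.

**Lemma 18.** For $\eta,B>0$ there are a finite set $\mathcal S\subset\mathcal C$ and an integer $r_1$, depending only on $(\boldsymbol\nu,\eta,B)$, with the following property. If $r_1\le r\le\infty$ and a path has $r$-cost $(u,v)$ with $\max_av_a\le B$, then some $(u',v')\in\mathcal S$ satisfies $(u',v')\le(1+\eta)(u,v)$ coordinatewise.

*Proof.* Let $F_m$ be the closure of the set of all such $r$-costs with $m\le r\le\infty$. These sets are compact and decreasing. Let $c\in F:=\bigcap_mF_m$.

Then $c$ is a limit of $r_i$-costs of paths $(\boldsymbol\varphi^i,\boldsymbol\lambda^i)$ with $r_i\to\infty$. Along a subsequence these converge weakly to a path $(\boldsymbol\varphi,\boldsymbol\lambda)$, since $\mathcal F^K$ and $\mathrm{Alt}$ are weakly compact. Moving the mass of each cell to its midpoint does not change weak limits. Both TV and KL are jointly weakly lower semicontinuous, so the cost $c'$ of $(\boldsymbol\varphi,\boldsymbol\lambda)$ satisfies $c'\le c$.

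The set $O_c=\{x\in\mathbb R_+^{2K}:(1+\eta)x_j>c_j\text{ whenever }c_j>0\}$ is relatively open and contains $c$. Each of its points $x$ satisfies $c'\le(1+\eta)x$. Finitely many sets $O_c$ cover $F$, and by compactness they cover some $F_{r_1}$. Let $\mathcal S$ consist of the corresponding costs $c'$. ∎

Paths with $\max_av_a>B$ have $\langle z,v\rangle\ge B\min_az_a$. The case $r=\infty$ therefore gives
$$\min_{(u,v)\in\mathcal S}J(z;u,v)\ge L\ \text{ and }\ B\min_az_a\ge L\quad\Longrightarrow\quad N_g\le(1+\eta)\|z\|_1.\tag{8}$$

### B.2 Proof of Lemma 11

Take a path $(\boldsymbol\varphi,\boldsymbol\lambda)$ with cost $(u,v)$. Put $x=\langle w,u\rangle$ and $y=\langle w,v\rangle$. Draw tables $D,D'$ with $n$ rows so that the pairs $(D_{t,a},D'_{t,a})$ are independent maximal couplings of $\nu_a$ and $\varphi_a$.

Let $A=A(D,D')$ be the set of transcripts in $E_{n,w}$ that read at most $k=\lfloor(1+\eta/2)nx\rfloor$ differing entries and satisfy
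$$\Lambda:=\sum_{t\le\tau}\log\frac{d\varphi_{a_t}}{d\lambda_{a_t}}(D'_{t,a_t})\le(1+\eta/2)ny .$$

Run the strategy on $D$. The successive coupled pairs at the entries read from arm $a$ form an initial segment of an i.i.d. sequence. In this sequence the disagreement indicators have mean $u_a$, and the log-likelihood ratios are integrable with mean $v_a\ge0$.

By the strong law, the maxima of their partial sums over lengths at most $nw_a$, divided by $n$, converge to $w_au_a$ and $w_av_a$. If $x=0$ or $y=0$, the corresponding sums vanish almost surely. So there is $n_0$, independent of the strategy, such that
$$\mathbb E[\pi_D(A)]\ge\theta/2\qquad\text{for }n\ge n_0.\tag{9}$$

Now run the strategy on $D'$. A change of measure and (1) give
$$\mathbb E[\pi_{D'}(A)]\le\mathbb P_{\boldsymbol\varphi}\big(E_{n,w},\ \Lambda\le(1+\eta/2)ny\big)\le\delta e^{(1+\eta/2)ny}.\tag{10}$$

*Case $x=0$.* Then $D=D'$, and $y>0$ because $\boldsymbol\nu\notin\mathrm{Alt}$. By (9) and (10), $L\le(1+\eta/2)ny+\log(2/\theta)$. This is at most $(1+\eta)ny$ for large $n$.

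*Case $x>0$.* Put
$$\beta=\min\{1,\eta x/4\},\qquad m=\lceil\beta n\rceil,\qquad j=\Big\lceil\frac{s_g}2\log\frac8{\theta\beta}\Big\rceil .$$
Lemma 2(b) gives $p_j\le\theta\beta/8$. Iterates of $g$ are convex and nondecreasing. So Lemma 10, Jensen's inequality and (9) give
$$\mathbb E[\pi_{D'}(A)]\ge g^{\circ(k+m)}(\theta\beta/8)\ge p_{j+k+m}.$$
Combining this with (10) and Lemma 2(b),
$$L\le\psi(j+k+m)+\log2+(1+\eta/2)ny\le\psi(j+k+m+s_g)+(1+\eta)ny .$$
Finally, $j+k+m+s_g\le(1+3\eta/4)nx+1+j+s_g$. This is at most $(1+\eta)nx$ once $n\ge C_0s_g$ for a suitable $C_0$. ∎

### B.3 Proof of Theorem 12

Let $\eta<1/2$, and take $\mathcal S$ from Lemma 18 with $B=32K/\eta$. Let $W$ be the finite set of vectors whose coordinates are positive multiples of $\eta/K$ and sum to at most $1+\eta$. Put $\theta=\eta/|W|$. Let $C_0\ge1$ be valid in Lemma 11 for all of $\mathcal S\times W$. It depends only on $(\boldsymbol\nu,\eta)$.

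Set $n=\lfloor N_g/(1+\eta)^4\rfloor$. If $n<C_0s_g$, then $N_g\le Cs_g$ and there is nothing to prove. The same holds if $\delta\ge\eta$, by (7). Assume neither, so that $32n\ge N_g\ge L$.

Suppose $\mathbb P_{\boldsymbol\nu}(E_{n,w})\ge\theta$ for some $w\in W$. By Lemma 11, $z=(1+\eta)nw$ satisfies the hypotheses of (8). Then $N_g\le(1+\eta)^3n<N_g$, a contradiction.

Rounding the pull counts up shows that the events $E_{n,w}$, $w\in W$, cover $\{\tau\le n,\hat a=a^\star\}$. Hence $\mathbb P_{\boldsymbol\nu}(\tau\le n)\le\eta+\delta\le2\eta$, and
$$\mathbb E_{\boldsymbol\nu}[\tau]\ge(1-2\eta)(1+\eta)^{-4}N_g .$$
Renaming $\eta$ concludes. ∎

## Appendix C. Global Certificates: Proof of Theorem 15

We use the following bound of Agrawal (2020). If $\hat P$ is the empirical law of $n$ samples from a distribution $P$ on $r$ points, then
$$\mathbb E\exp\big(\theta n\,\mathrm{KL}(\hat P,P)\big)\le(1-\theta)^{-(r-1)}\qquad(0\le\theta<1).\tag{11}$$

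Let $\eta<1$. By Lemmas 6 and 14, it suffices to construct a certificate for $(a^\star,\mathcal N_r)$ when $r$ is large and $M:=M_r\ge(1+\eta)^4N_g$. Here "large" depends only on $(\boldsymbol\nu,\eta)$.

**Step 1: the test.** Choose a feasible $z$ with $\|z\|_1\le(1+\eta)N_g$. Put $\xi=\eta/(4K)$ and $n_a=\lfloor(1+\eta)^2z_a+2\xi M\rfloor$. Then $\sum_an_a\le M$, and for large $r$,
$$n_a\ge(1+\eta)^2z_a+\xi M.\tag{12}$$

Pull arm $a$ exactly $n_a$ times and let $\hat\nu_a$ be its empirical law. Accept with probability $p_H$, where
$$H=\Big\lceil\sum_an_a\mathrm{TV}_r(\hat\nu_a,\nu_a)-\frac{4M}r\Big\rceil .$$
Changing one reward changes $H$ by at most 1, so the test is private by Lemma 2(c).

**Step 2: acceptance on $\mathcal N_r$.** Under $\boldsymbol\kappa\in\mathcal N_r$, the sum $\sum_an_a\mathrm{TV}_r(\hat\nu_a,\kappa_a)$ has mean at most $\sqrt{KrM}$. So it exceeds $M/r$ with probability at most $\sqrt K\,r^{-3}$.

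Otherwise $H\le1-M/r$. For large $r$, the rejection probability is then $p_{-H}\le e^{-r^8}$ by Lemma 2(b). The total rejection probability is at most $r^{-2}$ for large $r$.

**Step 3: acceptance on $\mathrm{Alt}$.** Take $\mathcal S$ from Lemma 18 with $B=4/\xi$. Let $c\in(0,1]$ be a lower bound on all nonzero coordinates of its elements.

Fix $\boldsymbol\lambda\in\mathrm{Alt}$ and put $Y=(1+\eta)^{-1}\sum_an_a\mathrm{KL}_r(\hat\nu_a,\lambda_a)$. We claim that, for large $r$ and every sample,
$$p_H\,e^{-Y}\le\delta\,e^{-\xi cr^9/4}.\tag{13}$$

If some $\mathrm{KL}_r(\hat\nu_a,\lambda_a)>B$, then $Y\ge2M\ge L+r^9$ by (12) and (7), and (13) holds.

Otherwise apply Lemma 18 to the path $(\hat{\boldsymbol\nu},\boldsymbol\lambda)$. With (12), it gives $(u,v)\in\mathcal S$ such that
$$H\ge\langle z,u\rangle+\tfrac12\xi M\|u\|_1-4M/r,\qquad Y\ge\langle z,v\rangle+\tfrac14\xi M\|v\|_1 .$$

- If $u=0$, then $v\ne0$, and feasibility gives $\langle z,v\rangle\ge L$. So $Y\ge L+\xi cM/4$.
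- If $u\ne0$, then $H\ge\langle z,u\rangle+\xi cM/4$ for large $r$. Lemma 2(b) and feasibility give $\psi(H)+Y\ge L+\xi cM/(2s_g)$.

Both cases imply (13), since $M=s_gr^9$. Now (11) and independence of the arms give
$$\mathbb E_{\boldsymbol\lambda}[p_H]\le\delta e^{-\xi cr^9/4}\,\mathbb E_{\boldsymbol\lambda}[e^Y]\le\delta e^{-\xi cr^9/4}(1+1/\eta)^{Kr}.$$
For large $r$ this is at most $\delta2^{-r}$. ∎

## Appendix D. Privacy Regimes and Exact Constants

### D.1 Proof of Corollary 13

Paths with $\boldsymbol\varphi=\boldsymbol\nu$ give $N_g\ge T^\star_{\rm KL}L$. Paths with $\boldsymbol\varphi=\boldsymbol\lambda$ give $N_g\ge T^\star_{\rm TV}k_\delta$.

For $\mathbf d\in\{\mathrm{KL},\mathrm{TV}\}$, choose $z$ with positive coordinates such that $\|z\|_1\le(1+\eta)T^\star_{\mathbf d}$ and $\sum_az_a\mathbf d(\nu_a,\lambda_a)>1$ on $\mathrm{Alt}$. Take $\mathcal S$ with $B=1/\min_az_a$, and let $(u,v)\in\mathcal S$.

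Suppose $k_\delta/L\to0$, and use $\mathbf d=\mathrm{KL}$. If $u=0$, then $L\langle z,v\rangle\ge L$. If $u\ne0$, then eventually $L\langle z,u\rangle>k_\delta$. So (8) applies to $Lz$.

Suppose $k_\delta/L\to\infty$, and use $\mathbf d=\mathrm{TV}$. If $v=0$, then $k_\delta\langle z,u\rangle>k_\delta$. If $v\ne0$, then eventually $k_\delta\langle z,v\rangle\ge L$. So (8) applies to $k_\delta z$.

In both cases, let $\eta\to0$. ∎

### D.2 Proof of Corollary 16

By Theorems 12 and 15, it suffices to prove $N_g/L\to T_\Psi$.

Suppose that $Lz^\delta$ is feasible and $z^\delta\to z$ along a subsequence. Let $z'=z+\eta\mathbf 1$ and $(u,v)\in\mathcal C$. If $u=0$, then $\langle z',v\rangle\ge1$. Otherwise choose a convergence point $x$ strictly between $\langle z,u\rangle$ and $\langle z',u\rangle$. Passing to the limit gives $\Psi(x)+\langle z,v\rangle\ge1$. So $z'$ satisfies the constraints of $T_\Psi$, and $\liminf N_g/L\ge T_\Psi$.

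Conversely, let $z$ satisfy these constraints and have positive coordinates. Take $\mathcal S$ with $B=1/\min_az_a$. Inserting convergence points as above shows that, for small $\delta$,
$$J\big((1+\eta)Lz;u,v\big)\ge L/(1+\eta)\qquad\text{for all }(u,v)\in\mathcal S .$$
By Lemma 2(b), (8) then applies to $(1+\eta)^2Lz$. Hence $\limsup N_g/L\le(1+\eta)^3\|z\|_1$, which proves the convergence.

It remains to verify Table 1. Write $\ell_j=\log(1/p_j)$.

*Pure and approximate DP.* For $p\le1/2$ we have $g(p)=e^{-\epsilon}(p-\gamma)_+$. With $\gamma'=\gamma/(e^\epsilon-1)$, this gives
$$p_j=\big(e^{-j\epsilon}(\tfrac12+\gamma')-\gamma'\big)_+ .$$
The stated limit follows, and $s_g=O(1+1/\epsilon)$. For $\gamma=0$, we get $\psi(x)=\epsilon x$ and $k_\delta=L/\epsilon$.

*Rényi DP.* Every $(p,q)\in\mathcal B$ satisfies $p^\alpha q^{1-\alpha}\le e^{(\alpha-1)\epsilon}$. Therefore
$$\ell_{j+1}\le\frac\alpha{\alpha-1}\ell_j+\epsilon.\tag{14}$$
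Pure $\epsilon$-DP implies this definition. So $s_g$ is bounded, and $p_j\le1-e^{-\epsilon}$ after a bounded number of steps.

For such $p$ and large $\alpha$, define $q\le p$ by $p^\alpha q^{1-\alpha}=e^{(\alpha-1)\epsilon}-1$. Then $D_\alpha(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\epsilon$, and the reverse divergence is at most $\log\frac{1-q}{1-p}\le\epsilon$. So (14) also holds in the opposite direction, with $\epsilon-o(1)$ in place of $\epsilon$. Solving the two linear recursions gives $\psi(xL)/L\to c\epsilon(e^{x/c}-1)$.

*zCDP and GDP.* For $\sqrt{2\rho}$-GDP, $p_j=\Phi(-j\sqrt{2\rho})\le\frac12e^{-\rho j^2}$, where $\Phi$ is the standard normal distribution function. For zCDP, use (14) with $\epsilon=\rho\alpha$ and $\alpha=1+\sqrt{\ell_j/\rho}$. This gives $\sqrt{\ell_{j+1}}\le\sqrt{\ell_j}+\sqrt\rho$.

Since $\sqrt{2\rho}$-GDP implies $\rho$-zCDP, both definitions satisfy
$$\rho x^2\le\psi(x)\le\big((x+1)\sqrt\rho+1\big)^2,\qquad s_g=O(1+\rho^{-1/2}).$$
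This gives the stated limit, and also $(\sqrt L-1)/\sqrt\rho-1\le k_\delta\le\sqrt{L/\rho}$. As $N_g\ge\max\{L,k_\delta\}$, the ratio $s_g/N_g$ tends to 0 uniformly in the budget, here and for pure DP.

*Fixed $\mathcal R$.* The increments $\log(p_j/g(p_j))$ of $\psi$ increase to $\sup_{p>0}\log(p/g(p))$, because $p_j\to0$ and $g(p)/p$ is nondecreasing. By post-processing to events, this supremum is $\epsilon_\infty$. ∎
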